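# The Shoelace TSP: how old can the shoes get?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bipartite travelling salesman problem with $k\ge3$ cities of each colour, the criss-cross lacing is a shortest tour whenever the distances satisfy the Monge inequalities. Deineko and Woeginger showed that about $\frac23k^3$ of these inequalities suffice. We prove that the largest number of their inequalities that can be given up, so that they no longer follow from the remaining ones, is exactly $2k-3$. Moreover, every matrix for which the criss-cross lacing is optimal satisfies at least $\frac23k^3-O(k^2)$ Monge inequalities. Deciding whether a given set of Monge inequalities forces this lacing is coNP-complete. For infinitely many $k$, any linear sufficient condition that covers all forcing sets needs $2^{\Omega(k)}$ inequalities, even with auxiliary variables. Finally, we give an explicit forcing set for which recognising renumbered instances is NP-complete, although the colours are given.

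**Keywords:** Bipartite travelling salesman problem, shoelace problem, relaxed Monge matrix, lower bound, extended formulation, recognition problem.

## 1 Introduction

An instance of the bipartite travelling salesman problem (BTSP) consists of blue cities $b_1,\dots,b_k$, white cities $w_1,\dots,w_k$, and a real $k\times k$ matrix $A=(a_{ij})$. We assume $k\ge3$. The edge $(i,j)$ joins $b_i$ to $w_j$ and has length $a_{ij}$. A *tour* $\tau$ is a Hamiltonian cycle formed by such edges, and its length $a(\tau)$ is to be minimised. If the cities are the eyelets of a shoe, then the tour

$$\tau^*=\{(1,1),(k,k)\}\cup\{(i,j):|i-j|=1\}$$

is the familiar criss-cross lacing.

Halton [11] proved that $\tau^*$ is optimal for two parallel rows of equally spaced eyelets. Misiurewicz [13] replaced the geometry by the *Monge inequalities*

$$a_{ij}+a_{st}\le a_{it}+a_{sj},\qquad i<s,\ j<t. \tag{1}$$

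We denote inequality (1) by $[i,j;s,t]$ and call $(i,j)$ its *corner*. A *Monge system* is any set of these inequalities. It is *valid* if $\tau^*$ is optimal for every matrix that satisfies it.

Deineko and Woeginger [8] proved that the system

$$\mathcal D=\{[i,j;s,t]:(i,j)\in\tau^*\}$$

is valid, and called this the case of very old shoes. It keeps only $4\binom k3+(k-1)^2$ of the $\binom k2^2$ inequalities (1). They also showed how to decide in $O(k^4)$ time whether a matrix satisfies $\mathcal D$ after renumbering its rows and columns.

Further solvable cases of the BTSP were found by García and Tejel [9] and by Deineko, Klinz and Woeginger [6]; in these, the optimal tour depends on the data. For the ordinary TSP, conditions imposed uniformly on all quadruples of cities were classified in [5]. We know of no published valid system weaker than $\mathcal D$, and of no earlier bound on how weak a valid system can be.

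This note supplies such bounds. Section 2 turns validity into a tiling problem. Section 3 shows that $\mathcal D$ can be weakened by $2k-3$ inequalities and by no more, and that its leading term $\frac23k^3$ is unavoidable. Section 4 shows that no tractable condition unifies all valid systems. Section 5 gives a valid system whose recognition problem is NP-complete.

## 2 Monge systems and tilings

We use the standard description of a matrix by its mixed differences (see [3]). Identify a tour with its incidence matrix, and write $x^*$ for that of $\tau^*$. For a nonnegative $k\times k$ matrix $x$ with all row and column sums equal to 2, put $a(x)=\sum a_{ij}x_{ij}$ and define the *height*

$$h_x(i,j)=\sum_{r\le i,\ c\le j}(x^*_{rc}-x_{rc}),\qquad 0\le i,j\le k.$$

The height vanishes if $i$ or $j$ is $0$ or $k$. The other index pairs are called *cells* and are written $\langle i,j\rangle$. Let

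$$u_i=\sum_{r\le i<c}x_{rc}=\sum_{c\le i<r}x_{rc}.$$

On cells, the row and column sums give

$$h_x(i,j)=\begin{cases}\sum_{r\le i,\ c>j}x_{rc},& i<j,\\ u_i-1,& i=j,\\ \sum_{r>i,\ c\le j}x_{rc},& i>j.\end{cases} \tag{2}$$

We call $x$ *admissible* if $h_x\ge0$, that is, if $u_i\ge1$ for $1\le i<k$. Every tour is admissible.

Put $d_{ij}=a_{i,j+1}+a_{i+1,j}-a_{ij}-a_{i+1,j+1}$. Summation by parts yields

$$a(x)-a(\tau^*)=\sum_{\langle i,j\rangle}d_{ij}\,h_x(i,j). \tag{3}$$

Inequality $[i,j;s,t]$ says that $d$ has a nonnegative sum over the cells $\langle r,c\rangle$ with $i\le r<s$ and $j\le c<t$. We identify the inequality with this rectangle and with its indicator function. An *$\mathcal S$-tiling* of a function on the cells is a representation of it as a linear combination of members of $\mathcal S$, the *tiles*, with positive weights.

**Proposition 2.1** *A Monge system $\mathcal S$ is valid if and only if $h_\tau$ has an $\mathcal S$-tiling for every tour $\tau$. It implies a given Monge inequality if and only if the corresponding rectangle has an $\mathcal S$-tiling.*

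*Proof.* The numbers $d_{ij}$ can be prescribed arbitrarily, so both statements follow from (3) and Farkas' lemma. ∎

To *apply* $[i,j;s,t]$ to an admissible integer matrix $x$ is to replace one copy of each of the edges $(i,t),(s,j)$ by $(i,j),(s,t)$. This subtracts the rectangle from $h_x$. The result is admissible exactly when $x$ has $u_m\ge2$ for every diagonal cell $\langle m,m\rangle$ of the rectangle. If $x$ is an oriented tour in which $w_t$ follows $b_i$ and $b_s$ follows $w_j$, then the result is again a tour. This is a *2-opt move*.

## 3 Relaxations of the very old shoes

We begin with a bound that holds whatever the reason for the optimality of $\tau^*$.

**Theorem 3.1** *If $k\ge7$ and $\tau^*$ is optimal for $A$, then $A$ satisfies at least $4\binom{k-4}3$ Monge inequalities. For every $k\ge3$ there is a matrix that satisfies the $4\binom k3+(k-1)^2$ inequalities of $\mathcal D$ and no other Monge inequality.*

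*Proof.* The cycle $\tau^*$ is the union of two perfect matchings. Choose rows $i<r<s$ with $r-i\ge3$ and $s-r\ge3$, and choose edges $(i,j)$ and $(s,t)$ from different matchings. There are $2\binom{k-4}3$ choices, and in each of them $j\le r-2$ and $t\ge r+2$.

Replacing the two edges by $(i,t),(s,j)$ gives a tour, so $A$ satisfies

$$[i,j;s,t]=[i,j;r,t]+[r,j;s,t].$$

Hence it satisfies one of the two summands.

Each summand has exactly one edge of $\tau^*$ on its left-hand side. The other chosen edge is determined by its column and its matching, so different choices give different summands. Interchanging rows and columns gives another $2\binom{k-4}3$ satisfied inequalities. These are new, because $(r,t)$ lies above the diagonal and $(r,j)$ below it, and transposition reverses both positions.

For the second claim, set $a_{11}=-1$, set $a_{ij}=0$ on the rest of $\tau^*$, and set $a_{ij}=3^{-i-j}$ elsewhere. If $(i,j)\notin\tau^*$, then $a_{ij}>a_{it}+a_{sj}$ and (1) fails. Inequalities with corner $(1,1)$ hold because $a_{st}<1$. Those with corner $(p,p-1)$ hold because $a_{s,p-1}>a_{st}$, and the corner $(p-1,p)$ is symmetric. ∎

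In particular, every Monge system implied by $\mathcal D$ is a subset of $\mathcal D$. For $\mathcal S\subseteq\mathcal D$, we say that a member of $\mathcal D$ is *lost* if $\mathcal S$ does not imply it. Deleting redundant inequalities therefore loses nothing.

For $2\le p\le k-1$, define the *dominoes*

$$H_p=[p,p-1;p+1,p+1],\qquad V_p=[p-1,p;p+1,p+1].$$

A set of dominoes is *scattered* if it contains no two consecutive terms of the sequence

$$H_2,H_3,\dots,H_{k-1},V_{k-1},\dots,V_3,V_2.$$

The largest scattered sets have $k-2$ members. We also write $R_t=[1,1;2,t]$ and $C_s=[1,1;s,2]$.

**Proposition 3.2** *Let $F$ be scattered. Then $\mathcal S=\mathcal D\setminus(F\cup\{R_2,\dots,R_k\})$ is valid, and all the deleted inequalities are lost.*

*Proof.* In a $\mathcal D$-tiling of $H_p$ or $V_p$, only the domino itself can cover $\langle p,p\rangle$. In a tiling of $R_t$, only some $R_{t'}$ can cover $\langle1,1\rangle$. Thus the deleted inequalities are lost.

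To prove validity, we transform an arbitrary tour into $\tau^*$ by applying members of $\mathcal S$. This follows the tour-improvement approach of [8], except that the intermediate matrices $x$ need only be admissible. They may have subtours and double edges.

If $(1,1)$ is missing, insert it by a 2-opt move $[1,1;s,t]$. The two orientations of the tour offer different values of $s$, so we can take $s\ne2$.

Now perform rounds $p=2,\dots,k-1$. At the start of round $p$, the edges of $\tau^*$ with both indices below $p$ form a path in $x$ with ends $b_{p-1}$ and $w_{p-1}$. Since $u_{p-1}\ge1$, the other edges at these ends lead to cities of index at least $p$. Let $(s,p-1)$ be the one at $w_{p-1}$.

The *first step* of the round inserts $(p,p-1)$. If $s=p$, there is nothing to do. Otherwise let $(p,t),(p,t')$ be the edges at $b_p$, where $p\le t\le t'$. We apply $[p,p-1;s,t']$ in the following two cases:

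- (i) $[p,p-1;s,t]\in F$, which implies $s=t=p+1$;
- (ii) $(s,t)$ is an edge of both $x$ and $\tau^*$, and $[p,p-1;s,t']\notin F$.

In all other cases we apply $[p,p-1;s,t]$. The *second step* inserts $(p-1,p)$ by the same rule, with rows and columns interchanged.

These steps preserve admissibility. A diagonal cell $\langle m,m\rangle$ of the rectangle applied in a first step has $p\le m<s$. If $m<t$, both edges at $b_p$ count in $u_m$. If $m\ge t$, we are in case (ii) with $s=t+1$ and $m=t$, and both edges at $b_s$ count in $u_m$. Second steps are symmetric. After the last round, admissibility forces $x=\tau^*$.

It remains to show that no member of $F$ is applied. A first step applies one only if $H_p\in F$ and $(p,p+1)$ is a double edge. Any other first step can double an edge of $\tau^*$ only if $H_p\in F$, and only in one of two ways:

- case (i) holds with $t'=p+2$, and $(p+1,p+2)$ is doubled;
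- we have $t=p$ and $s=t'=p+1$, so that $(p+1,p)$ is doubled while $(p,p+1)$ remains in $x$.

Case (ii) doubles nothing, since there $t'\ne t$ and the edges at $b_s$ are $(s,p-1)$ and $(s,t)$. The transposed statements hold for second steps.

Consider the earliest application of a member of $F$. If it is $H_p$, then $(p,p+1)$ was doubled in round $p-1$. So $H_{p-1}\in F$, a contradiction.

If it is $V_p$, then $x$ contains $(p-1,p+1)$ and two copies of $(p+1,p)$. Since $V_{p-1}\notin F$, the double edge arose in the first step of round $p$. Hence $H_p\in F$ and $x$ contains $(p,p+1)$. No edge now joins a column of index at most $p+1$ to a row of index above $p+1$, so admissibility gives $p+1=k$. But $F$ does not contain both $H_{k-1}$ and $V_{k-1}$. ∎

**Proposition 3.3** *If $\mathcal S\subseteq\mathcal D$ is valid, then the lost inequalities consist of a scattered set of dominoes and at most $k-1$ inequalities with corner $(1,1)$.*

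*Proof.* We examine $\mathcal S$-tilings of the heights of particular tours. All heights are read off from (2). In a path, dots stand for the remaining cities in any alternating order. Each conclusion also holds with rows and columns interchanged.

Fix $2\le p\le k-1$ and $s>p$. Form a tour from the edges of $\tau^*$ with both indices below $p$, the edges $(p-1,p)$ and $(s,p-1)$, and a path $P$ from $w_p$ to $b_s$ through all cities of index at least $p$.

Its height $h$ vanishes in the rows before $p$ and in the columns before $p-1$. In column $p-1$ it equals 1 in rows $p,\dots,s-1$ and 0 elsewhere. So the tiles meeting this column have the form $[p,p-1;s,t]$ and total weight 1. Call them *leading*. If $(p,p)$ is not in the tour, then $h(p,p)=1$. Only leading tiles can cover this cell, so all of them then have $t\ge p+1$.

1. Take $P=w_p\,b_p\cdots b_s$. Then $h(p,p)=0$, so $[p,p-1;s,p]\in\mathcal S$.

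2. For $s\ge p+2$, take $P=w_p\,b_{p+1}\,w_{p+1}\,b_p\cdots b_s$. Then $h(p+1,p+1)=0$, so $[p,p-1;s,p+1]\in\mathcal S$.

3. For $s=p+1$ and $q\ge p+2$, we show that $[p,p-1;p+1,q]$ is not lost. If $H_p\in\mathcal S$, write it as $H_p+[p,p+1;p+1,q]$ and use item 1.

   Otherwise take $P=w_p\,b_{p+2}\cdots w_{p+1}\,b_p\,w_q\,b_{p+1}$. Row $p$ of $h$ equals 1 in columns $p-1,\dots,q-1$ and 0 elsewhere. All leading tiles cover $\langle p,p+1\rangle$, so no tile has corner $(p,p+1)$. Thus only leading tiles meet row $p$, and they all have $t=q$.

   When $q=p+2$, this tour also has $h(p+1,p+1)=1$ and $h(p+1,p+2)=h(p+2,p)=0$. A tile covering $\langle p+1,p+1\rangle$ must have corner $(p+1,p)$, so it is $H_{p+1}$. Hence $\mathcal S$ contains $H_p$ or $H_{p+1}$.

4. For $s=p+2$, take $P=w_p\,b_{p+1}\cdots w_{p+2}\,b_p\,w_{p+1}\,b_{p+2}$. The leading tiles use up $h(p+1,p)=1$, so no tile has corner $(p+1,p)$. Moreover, $h(p+1,p+1)=1$ and $h(p,p+2)=h(p+2,p+1)=0$. A tile covering $\langle p+1,p+1\rangle$ is therefore $V_{p+1}$ or
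$$[p,p-1;p+2,p+2]=[p,p-1;p+2,p+1]+V_{p+1}.$$
   In either case $[p,p-1;p+2,p+2]$ is not lost, by item 2.

Apart from $H_p$, each remaining inequality with corner $(p,p-1)$ has $s,t\ge p+2$ and splits as

$$[p,p-1;s,t]=[p,p-1;s,p+1]+[p,p+1;s,t],$$

where the last term is not a domino. By downward induction on $p$, the only lost inequalities with a corner other than $(1,1)$ are dominoes.

Next, complete the edges of $\tau^*$ with both indices below $k-1$ by the path $b_{k-2}\,w_k\,b_{k-1}\,w_{k-1}\,b_k\,w_{k-2}$. The height is positive exactly on $\langle k-2,k-1\rangle$, $\langle k-1,k-2\rangle$ and $\langle k-1,k-1\rangle$. Covering the last cell requires $H_{k-1}$ or $V_{k-1}$. Together with item 3, this shows that the lost dominoes form a scattered set.

We turn to the corner $(1,1)$. If $R_2=C_2$ belongs to $\mathcal S$, then by item 1 no $R_t$ or $C_s$ is lost. Otherwise, for $s,t\ge3$, consider the tour $w_1\,b_2\,w_2\,b_1\,w_t\cdots b_s\,w_1$. Since $h(1,1)=1$ and $h(2,2)=0$, some tile is $R_{t'}$ with $3\le t'\le t$ or $C_{s'}$ with $3\le s'\le s$.

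Every tile covering $\langle1,t-1\rangle$ covers $\langle1,2\rangle$. Both cells have height 1, so the converse holds too. This forces $t'=t$, and likewise $s'=s$. Thus $\mathcal S$ contains $R_t$ or $C_s$ for every pair $s,t\ge3$.

By symmetry we may now assume that no $C_s$ with $s\ge3$ is lost. Since $[1,1;s,t]=C_s+[1,2;s,t]$ for $s,t\ge3$, only $R_2,\dots,R_k$ and $Q=[1,1;3,3]$ can be lost.

Suppose that all $k$ of them are lost. The tour $w_1\,b_3\,w_2\,b_1\,w_3\cdots b_2\,w_1$ has

$$h(1,1)=h(2,1)=h(2,2)=1,\qquad h(1,3)=h(3,1)=h(3,2)=0.$$

Only $C_3$ can cover $\langle1,1\rangle$, and it uses up $\langle2,1\rangle$. Then only $V_2$ can cover $\langle2,2\rangle$. But $Q=C_3+V_2$, a contradiction. ∎

The two propositions give the exact limit.

**Theorem 3.4** *The largest number of inequalities lost by a valid subsystem of $\mathcal D$ is $2k-3$.*

For a small illustration, colour the vertices of a regular hexagon of side 1 alternately, and number them so that $\tau^*$ is the boundary. Then

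$$A=\begin{pmatrix}1&1&2\\1&2&1\\2&1&1\end{pmatrix}.$$

The only violated member of $\mathcal D$ is $R_2$, so Proposition 3.2 applies. Under every numbering some inequality with corner $(1,1)$ fails, so this instance is not a very old shoe.

## 4 General Monge systems and the BTSP

A valid system need not be contained in $\mathcal D$. Let $\mathcal E$ consist of the following $O(k^2)$ inequalities, where $s$ ranges over the **odd** indices:

$$\begin{aligned}
&[s-1,j;s+1,j+1], && 1<s<k,\ 1\le j<k; &&(4)\\
&[s-1,j;s,c], && s>1,\ (s,c)\in\tau^*,\ j<c; &&(5)\\
&[s,c;s+1,j], && s<k,\ (s,c)\in\tau^*,\ j>c. &&(6)
\end{aligned}$$

Every nonnegative matrix that vanishes on $\tau^*$ and on all even rows satisfies $\mathcal E$, because all left-hand sides are zero.

**Proposition 4.1** *For every admissible real matrix $x$, the height $h_x$ has an $\mathcal E$-tiling. In particular, $\mathcal E$ is valid.*

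*Proof.* We tile rows $s-1$ and $s$ of $h=h_x$ separately for each odd $s$. Let $(s,\ell)$ and $(s,r)$, with $\ell<r$, be the edges of $\tau^*$ at $b_s$. Split row $s$ of $x$ into its leftmost unit of weight $\mu^\ell$ and its rightmost unit $\mu^r$. Then

$$h(s,m)-h(s-1,m)=\sum_{c\in\{\ell,r\}}\sum_j\mu^c_j\,(\mathbf 1_{c\le m}-\mathbf 1_{j\le m}).$$

A positive term has $c\le m<j$, and a negative term has $j'\le m<c'$. If both occurred for the same $m$, we would have $c<c'$ and $j>j'$, contrary to the way the row was split.

For each $c$ and $j\ne c$ with $\mu^c_j>0$, use tile (5) or (6) with weight $\mu^c_j$. Since the terms do not cancel, what remains in both cells $\langle s-1,m\rangle$ and $\langle s,m\rangle$ is $\min\{h(s-1,m),h(s,m)\}\ge0$. Tiles (4) cover this remainder.

For $s=1$ there are no negative terms and the remainder is zero, because $h(0,m)=0$. The case $s=k$ is symmetric. ∎

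We now perturb one entry. For even $k\ge4$, call $A$ a *test matrix* if it has the following form:

- the even rows are zero, except that $a_{k2}=-1$;
- the odd rows have entries in $\{0,1\}$ and vanish on $\tau^*$ and in column 2;
- $a_{ij}=1$ whenever $i$ and $j$ are odd and $(i,j)\ne(1,1)$.

Then $a(\tau^*)=0$. We put $e=(k,2)$ and call the edges of length 1 *long*.

**Proposition 4.2** *If $\tau^*$ is optimal for a test matrix $A$, then the system $\mathcal S$ of all Monge inequalities satisfied by $A$ is valid.*

*Proof.* First let $x$ be admissible with $x_{k1}=x_{k2}=0$. The members of $\mathcal E$ violated by $A$ all have the form $[i,2;k,t]$, so they contain the cell $\langle k-1,2\rangle$. As $h_x(k-1,2)=0$, Proposition 4.1 gives an $\mathcal S$-tiling of $h_x$. It is therefore enough to transform any tour $\tau$ into such an $x$ by applying members of $\mathcal S$.

All inequalities with corner $(1,1)$ or $(2,1)$ belong to $\mathcal S$, since $a_{11}=a_{21}=0$ and $a_{s1}$ is a largest entry of row $s$ for $s\ge2$. Insert $(1,1)$ by a 2-opt move if necessary. Then orient the tour from $b_1$ to $w_1$ and insert $(2,1)$ in the same way. We may thus assume that $\tau$ contains both edges. If $e\notin\tau$, we are done.

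Let $e\in\tau$. Since $a(\tau)\ge0$, the tour has a long edge. Every long edge $(r,c)$ of $\tau$ has $r<k$ and $c\ge3$, and $A$ satisfies $[r,2;k,c]$ with equality. Applying this inequality removes $e$.

Call $i\in\{2,\dots,k-1\}$ *tight* if $\tau$ has $u_i=1$. The result of the application is admissible unless $r\le i<c$ for some tight $i$. Suppose that every long edge of $\tau$ is obstructed in this way.

Cutting after each tight index divides $1,\dots,k$ into at least two blocks, and no long edge of $\tau$ has both indices in one block. For tight $i$, the edge $e$ is the only one joining a row of index above $i$ to a column of index at most $i$. Exactly one edge crosses the other way.

Suppose some tight index is odd, and let $i$ be the smallest such index. Its block is $\{j+1,\dots,i\}$ with $j$ even, possibly $j=0$. The odd rows of this block carry $i-j+1$ edges, of which at most one leaves the block. The others have length zero, so each is $(1,1)$ or ends in an even column of the block. But these columns carry only $i-j-1$ edges. The edge $(1,1)$ is available only if $j=0$, and then $e$ takes one of the $i-j-1$ places. This is a contradiction.

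Hence all tight indices are even. The last block then has equally many odd rows and even columns, and all edges of these rows end in these columns. They form a proper subtour, which is again a contradiction. ∎

Test matrices can encode Hamiltonian paths. The idea of a gadget that can be traversed in two ways comes from Papadimitriou and Steiglitz [14], who proved that testing the optimality of a given tour is hard.

**Proposition 4.3** *From a digraph $G$ on $\{1,\dots,n\}$, $n\ge2$, one can construct in polynomial time a test matrix $A_G$ with $k=12n+6$ and the following properties.*

*(a) For each ordering $\pi$ of the vertices that starts with $1$ and ends with $n$, there is a tour $\tau_\pi$, independent of $G$, whose length is $-1$ plus the number of consecutive pairs of $\pi$ that are not arcs of $G$.*

*(b) The tour $\tau^*$ is optimal for $A_G$ if and only if $G$ has no Hamiltonian path from $1$ to $n$.*

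*Proof.* Form a digraph $G'$ with nodes $\sigma,\alpha_1,\beta_1,\gamma_1,\dots,\alpha_n,\beta_n,\gamma_n$. Each node has an arc to the next node of this list. Add the arcs $\sigma\to\gamma_1$ and $\gamma_i\to\beta_i\to\alpha_i$, and add $\alpha_i\to\gamma_j$ for every arc $ij$ of $G$.

Represent the $v$-th node by the subpath $b_{4v-1}\,w_{4v}\,b_{4v+1}\,w_{4v+2}$ of $\tau^*$, with *entry* $b_{4v-1}$ and *exit* $w_{4v+2}$. Besides the zeros required of a test matrix, give length zero to the following edges:

- the edge from the exit of $v$ to the entry of $v'$, for every arc $vv'$ of $G'$;
- the edge from the exit of $\alpha_n$ to $b_1$.

All other edges in odd rows are long.

The tour $\tau_\pi$ starts at $w_2$, passes through $\sigma$, and then passes through $\gamma_i,\beta_i,\alpha_i$ for each $i$ in the order $\pi$. It finishes with $b_1\,w_1\,b_2\,w_3\,b_4\cdots w_{k-1}\,b_k$ along $\tau^*$ and returns by $e$. This proves (a) and one direction of (b).

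Conversely, a tour of negative length contains $e$ and no long edge. The odd columns need $k$ edges. These can only be $(1,1)$ and the $k-1$ edges of the even rows other than $e$. So the tour visits the odd rows and even columns in a single path of length zero from $w_2$ to $b_1$.

No arc enters $\sigma$, so this path begins with $w_2\,b_3\,w_4$. The two inner cities of each node then have only their two $\tau^*$-edges available. The path therefore traverses every node from entry to exit, and gives a Hamiltonian path of $G'$ from $\sigma$ to $\alpha_n$.

On that path, each triple occurs consecutively, either forwards as $\alpha_i\beta_i\gamma_i$ or backwards. A forward triple can only be followed by a forward triple, and the last triple is backward. So all triples are backward, and their order is a Hamiltonian path of $G$ from $1$ to $n$. ∎

Let $\mathcal U$ be the class of matrices that satisfy at least one valid Monge system, and let $\mathcal N$ be the class of matrices for which $\tau^*$ is optimal. A sufficient condition that subsumes all valid systems defines a class between $\mathcal U$ and $\mathcal N$. A subscript $k$ restricts a class to $k\times k$ matrices.

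**Theorem 4.4**

*(a) Deciding whether a given Monge system is valid is coNP-complete.*

*(b) Membership in any class $\mathcal K$ with $\mathcal U\subseteq\mathcal K\subseteq\mathcal N$ is coNP-hard.*

*(c) Let $k=36m+30$ with $m\ge2$ even, and let $\mathcal U_k\subseteq\mathcal K_k\subseteq\mathcal N_k$. Every linear description of $\mathcal K_k$, with auxiliary variables allowed, has $2^{\Omega(k)}$ inequalities. For $\mathcal K_k=\mathcal N_k$, there is one with $2^{O(k)}$ inequalities.*

*Proof.* If $G$ has a Hamiltonian path from $1$ to $n$, then $A_G\notin\mathcal N$, and the Monge inequalities satisfied by $A_G$ form an invalid system. Otherwise they form a valid system by Propositions 4.2 and 4.3, and $A_G\in\mathcal U$. The path problem is NP-complete [10], which gives the hardness in (a) and (b). Invalidity is certified by a tour whose height has no tiling, and this can be checked by linear programming.

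For (c) we use a theorem of Rothvoss [15]. Consider the matrix with entries $|M\cap\delta(U)|-1$, where $M$ ranges over the perfect matchings of $K_m$ and $\delta(U)$ over the cuts of odd vertex sets $U$. Every factorisation of it into two nonnegative matrices has inner dimension $2^{\Omega(m)}$. The encoding and the factorisation argument below follow Yannakakis [16].

For odd $U$, let the digraph $G_U$ have a source, a sink, and vertices $v,v',v''$ for each vertex $v$ of $K_m$. Thus $n=3m+2$. Its arcs are:

- $v\leftrightarrow v'\leftrightarrow v''$ for every $v$;
- all arcs between doubly primed vertices, from the source to them, and from them to the sink;
- all arcs between unprimed vertices on the same side of $U$.

On a Hamiltonian source–sink path, $v'$ lies between $v$ and $v''$. Hence each $v$ has exactly one unprimed neighbour on the path. This would pair up the odd set $U$, so no such path exists and $A_{G_U}\in\mathcal K_k$.

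For a perfect matching $M$, order the vertices by listing the source, then $y'',y',y,z,z',z''$ for each edge $yz\in M$, and then the sink. By Proposition 4.3(a), the corresponding tour $\tau_M$ satisfies

$$a(\tau_M)-a(\tau^*)=|M\cap\delta(U)|-1\qquad\text{for }A=A_{G_U}.$$

Suppose that $\mathcal K_k$ is the projection of a polyhedron given by $r$ inequalities. The left-hand side is nonnegative on this polyhedron. By duality, it is there a nonnegative combination of the $r$ slacks and the constant 1. Evaluating the slacks at a fixed lift of each $A_{G_U}$ gives a nonnegative factorisation of inner dimension $r+1$. Hence $r\ge2^{\Omega(k)}$.

Finally, the dynamic programme of Held and Karp [12] expresses the optimal tour length as a shortest-path distance in an acyclic network with $2^{O(k)}$ arcs. With node potentials as auxiliary variables, one inequality per arc and one further inequality express that this distance is at least $a(\tau^*)$. ∎

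## 5 Recognition of permuted matrices

For a fixed family of Monge systems, the recognition problem is the following:

> Given a $k\times k$ matrix $A$, can its rows and columns be permuted so that it satisfies the system?

This problem is polynomial for $\mathcal D$ [8], and so are its analogues for several related classes [2, 4, 6]. It is NP-complete for incomplete Monge matrices, where the positions of the unspecified entries are part of the input [7]. We show that hardness already occurs for fully specified matrices and an explicit valid system.

**Theorem 5.1** *The recognition problem for $\mathcal E$ is NP-complete, even for $0/1$ matrices. Unless $P=NP$, no polynomial-time algorithm finds an optimal tour for every $0/1$ matrix that can be permuted to satisfy $\mathcal E$.*

*Proof.* Membership in NP is clear. We reduce from the Hamiltonian cycle problem in 3-connected cubic bipartite graphs, which is NP-complete [1].

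Let $G$ be such a graph, with $m$ vertices of each colour. Replace one blue vertex $z$ by two copies $z',z''$, both adjacent to the three neighbours of $z$. Add white vertices $y_1,\dots,y_{m+1}$ and the edges $z'y_1$ and $z''y_{m+1}$. Add blue vertices $v_1,\dots,v_m$ adjacent to all white vertices. Give length 0 to the edges of this graph and length 1 to all other blue–white pairs. Here $k=2m+1$.

We claim that the following statements are equivalent:

1. $G$ is Hamiltonian.
2. The matrix can be permuted to satisfy $\mathcal E$.
3. There is a tour of length zero.

Assume 1. Open a Hamiltonian cycle at $z$, and number the resulting path as $z'=b_1,w_2,b_3,\dots,w_{k-1},b_k=z''$. Put $w_{2i-1}=y_i$ and $b_{2i}=v_i$. The matrix now vanishes on $\tau^*$ and on all even rows, so 2 holds.

Assume 2. Define $x$ by placing weight 1 on the edges of the path

$$\Pi=z'\,y_1\,v_1\,y_2\,v_2\cdots v_m\,y_{m+1}\,z'',$$

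weight $\frac13$ on the six edges from $z',z''$ to the neighbours of $z$, and weight $\frac23$ on the edges of $G-z$. All degrees are 2, and $a(x)=0$.

Every cut has weight at least 2. This is clear if it contains two edges of $\Pi$. If it contains exactly one, it separates $z'$ from $z''$, and each neighbour of $z$ contributes a further $\frac13$. If it contains none, contracting $\Pi$ turns it into a cut of $G$, with at least three edges of weight $\frac23$.

Hence $2u_i\ge2$ under every numbering, so $x$ is admissible. In the numbering given by 2, Proposition 4.1 and (3) yield $a(\tau^*)\le a(x)=0$. Thus 3 holds.

Assume 3. The vertices $y_i$ need $2m+2$ edges of length zero. These must be $z'y_1$, $z''y_{m+1}$ and all $2m$ tour edges at the vertices $v_i$. The rest of the tour is a path from $z'$ to $z''$ through all of $G-z$, so 1 holds.

This proves NP-completeness. An algorithm as in the second claim would decide whether $G$ is Hamiltonian: run it for its polynomial time bound and check whether it returns a tour of length zero. ∎

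## 6 Conclusion

The conditions for very old shoes can be weakened by exactly $2k-3$ inequalities. Any matrix with an optimal criss-cross lacing satisfies asymptotically at least as many Monge inequalities as these conditions require. Other valid systems exist, but unless $P=NP$ they have no common generalisation that can be checked in polynomial time, and the efficient recognition found in [8] does not extend to all of them.

Our hardness constructions use general matrices. We do not know whether Theorem 4.4(b) and Theorem 5.1 remain true for eyelets in the Euclidean plane.
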